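# Information capacity of a zero-threshold perceptron at large load: the exact limit and the number of replica-symmetry breaking steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a perceptron with real couplings and zero threshold that minimizes its number of errors on $\alpha N$ random unbiased patterns, Gaussian or binary. We prove that, when $N\to\infty$ and then $\alpha\to\infty$, its information content tends to a constant given in closed form, $3.432\ldots$ bits per synapse. For Gaussian patterns, a number of Hebbian passes independent of the load comes arbitrarily close to this value. We then ask how many steps of replica-symmetry breaking are needed to find it. For every fixed $k\ge1$, the $k$-step variational formula diverges as the square root of a $k$ times iterated logarithm of $\alpha$. For small $\eta$ and large enough $\alpha$, an accuracy $\eta$ takes $\log^*\alpha+\Theta(\eta^{-1/4})$ steps.

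## 1. Introduction

Above its critical load a perceptron makes errors, and the number of patterns presented no longer measures what it has stored. Brunel, Nadal and Toulouse [1] therefore studied the information per synapse. This paper concerns that quantity far above saturation, and the way in which the replica method approaches it.

We are given $p=\lfloor\alpha N\rfloor$ patterns $\xi^\mu\in\mathbb R^N$ and uniform signs $\sigma^\mu$, all independent. The components of the patterns are independent, and are either standard normal (*Gaussian patterns*) or uniform in $\{-1,1\}$ (*binary patterns*). For couplings $J\in\mathbb R^N$, let $\epsilon$ be the fraction of patterns with $\sigma^\mu J\cdot\xi^\mu\le0$. As in [1], the information content in bits per synapse is

$$i=\alpha\,[1-S(\epsilon)], \tag{1}$$

where $S$ is the binary entropy. Its optimal value $i^{\rm opt}$ corresponds to the smallest $\epsilon$. We shall mostly use the variable

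$$P=\sqrt\alpha\,(1-2\epsilon),\qquad\text{for which}\qquad i=\frac{P^2}{2\ln2}\left[1+O(P^2/\alpha)\right]. \tag{2}$$

For the Hebb rule, $i$ tends to $1/(\pi\ln2)\approx0.46$ at large $\alpha$. Three estimates of the optimum are given in [1]. An extension of Cover's counting argument [2] gives $\log_2\alpha$. The replica-symmetric formula of Gardner and Derrida [3] grows like $\alpha^{1/3}$. A solution with one step of replica-symmetry breaking gives $\frac14\log_2\alpha$, and the authors suggest trying further steps.

None of these estimates is exact. The counting argument is only an upper bound, and the chaining bounds of Vapnik–Chervonenkis theory show that $i^{\rm opt}$ stays bounded [4, 5], without identifying its limit. Replica calculations have since been carried out with one step [6, 7], two steps [8] and continuous breaking [9], and have been related to Rademacher complexity [10]. Rigorous bounds on the error were obtained in [11]. A variational formula at fixed load and positive temperature, for bounded continuous potentials, has recently been proved [12]; we do not use it.

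This leaves a question that we have not seen asked: **how many steps of symmetry breaking does it take to remove the divergence, and what is left when it has gone?**

In section 2 we compute the limit of $i^{\rm opt}$. In section 3 we show that it can be learned efficiently for Gaussian patterns. In section 4 we determine the asymptotics of the $k$-step formula, with $k$ allowed to depend on $\alpha$. No proof assumes the validity of the replica method. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line, and $z$ is a standard normal variable.

## 2. Optimal information content at large load

### 2.1. The limiting value

Put

$$P_*=\sqrt{\frac2\pi}\left(1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\right)=2.181\ldots,\qquad i_*=\frac{P_*^2}{2\ln2}=3.432\ldots \tag{3}$$

**Theorem 1.** *Let the patterns be Gaussian or binary. For every $\eta>0$ there is an $\alpha_0$ such that, for each fixed $\alpha\ge\alpha_0$, we have $|i^{\rm opt}-i_*|\le\eta$ with probability tending to one as $N\to\infty$.*

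Thus the minimal fraction of errors is $\frac12-(P_*+o(1))/(2\sqrt\alpha)$, and the optimum stores about $7.47$ times as much as the Hebb rule.

For a power series $Q$ with non-negative summable coefficients, let $H_Q$ be the centred Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $Q(J\cdot J')$. The relevant series is

$$A(q)=\frac2\pi\arcsin q,\qquad A'(q)=\frac{2}{\pi\sqrt{1-q^2}},\qquad A''(q)=\frac{2q}{\pi(1-q^2)^{3/2}}. \tag{4}$$

In appendix A we use standard comparison methods to show that

$$\lim_{\alpha\to\infty}\limsup_{N\to\infty}\left|\mathbb E P^{\rm opt}-N^{-1/2}\,\mathbb E\max H_A\right|=0. \tag{5}$$

Changing one labelled pattern changes the minimal number of errors by at most one. Hence $P^{\rm opt}-\mathbb EP^{\rm opt}\to0$ in probability at fixed $\alpha$. It remains to prove that $N^{-1/2}\mathbb E\max H_A\to P_*$.

### 2.2. An auxiliary inequality

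Let

$$q_*=1/\sqrt2,\qquad \omega(q)=\sqrt{A''(\max(q,q_*))}, \tag{6}$$

so that $\omega^2=4/\pi$ on $[0,q_*]$. The substitution $q=\cos\theta$ gives

$$\int_0^1\omega=\sqrt{\frac2\pi}\left(1+\int_0^{\pi/4}\sqrt{\cot\theta}\,d\theta\right)=P_*. \tag{7}$$

For $q>q_*$ the function $1/\omega$ decreases, and

$$\left(\frac1\omega\right)''=\frac{3(1-2q^2)}{4\,\omega\,q^2(1-q^2)^2}<0. \tag{8}$$

So $1/\omega$ is concave on $[0,1]$. It vanishes like $(1-q)^{3/4}$ at $q=1$.

The integral $\int_0^q\omega^2$ equals $4q/\pi\le A'(q)$ for $q\le q_*$, and equals $A'(q)$ for $q\ge q_*$. Let $\Lambda$ be positive, non-increasing and concave, and write $m=-\Lambda'$. Integration by parts gives, for $t<1$,

$$U_t(\Lambda):=\int_0^t mA'+\Lambda(t)A'(t)\ \ge\ \int_0^t\omega^2\Lambda. \tag{9}$$

Equality holds if $t\ge q_*$ and $\Lambda$ is constant on $[0,q_*]$. We also note that

$$\frac12\left(\omega^2\Lambda+\frac1\Lambda\right)=\omega+\frac{(\omega\Lambda-1)^2}{2\Lambda}. \tag{10}$$

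### 2.3. The ground state

We use the zero-temperature Crisanti–Sommers formula of Chen and Sen [13], in the form stated in [14, theorem 2.1]. If $Q$ is a polynomial with non-negative coefficients and $Q(0)=0$, then

$$\lim_{N\to\infty}\frac{\mathbb E\max H_Q}{\sqrt N}=\mathcal E(Q):=\inf_\Lambda\frac12\left[Q'(0)\Lambda(0)+\int_0^1\left(Q''\Lambda+\frac1\Lambda\right)\right]. \tag{11}$$

The infimum is over continuous, positive, non-increasing, concave functions on $[0,1]$.

Since $A'(1)=\infty$, we apply (11) to the Taylor polynomials $A_n$ of $A$. Taking $\Lambda=1/\omega+\delta$, letting $\delta\to0$ and using $A_n''\le A''$, we get $\mathcal E(A_n)\le P_*$.

Conversely, fix $t,b\in(0,1)$. For large $n$ we have $A_n'\ge b^2A'$ on $[0,t]$. By (9),

$$A_n'(0)\Lambda(0)+\int_0^tA_n''\Lambda=\int_0^tmA_n'+\Lambda(t)A_n'(t)\ge b^2\int_0^t\omega^2\Lambda .$$

Hence $\mathcal E(A_n)\ge b\int_0^t\omega$, and so $\mathcal E(A_n)\to P_*$.

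Finally, $H_A$ is the sum of independent copies of $H_{A_n}$ and $H_{A-A_n}$. The canonical metric of the second process is at most that of $H_A$, and its diameter is at most $2\sqrt{1-A_n(1)}$, which tends to zero. By the chaining bound (26) below, $N^{-1/2}\mathbb E\max H_{A-A_n}\to0$ as $n\to\infty$, uniformly in $N$. This proves theorem 1. ∎

## 3. Learning by repeated Hebbian passes

By a *pass* we mean the computation of one weighted Hebbian sum $\sum_\mu a^\mu\sigma^\mu\xi^\mu$ and of the $p$ stabilities of one vector. It takes $O(Np)$ operations.

**Theorem 2.** *Let the patterns be Gaussian. For every $\eta>0$ there are $T$ and $\alpha_0$ such that, for each fixed $\alpha\ge\alpha_0$, a randomized algorithm with $T$ passes finds couplings with $\epsilon<\frac12$ and $i\ge i_*-\eta$, with probability tending to one as $N\to\infty$.*

The algorithm belongs to the incremental family introduced for spin glasses in [15–17] and adapted to perceptrons in [18, 19]. Its analysis uses Gaussian conditioning, as in [20].

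*Proof.* Let $\psi(q,h)$ be the derivative in $h$ of $\mathbb E\,\mathrm{sgn}(h+\sqrt{1-q}\,z)$. For a Brownian motion $B$, the process $\psi(q,B_q)$ is a martingale on $[0,1)$, and

$$\psi(q,h)=\sqrt{\frac{2}{\pi(1-q)}}\;e^{-h^2/(2(1-q))},\qquad \mathbb E\,\psi(q,B_q)^2=A'(q). \tag{12}$$

Fix $0=t_0<\dots<t_T=1$ and put $c_n=\sqrt{t_n-t_{n-1}}$. For independent standard normal variables $z_1,\dots,z_T$, let $\psi_n=\psi(t_n,\sum_{l\le n}c_lz_l)$ for $0\le n<T$. With the conventions $\psi_{-1}=0$ and $A'(t_{-1})=0$, define

$$d_n=\sqrt{A'(t_{n-1})-A'(t_{n-2})},\qquad \phi_n=\frac{\psi_{n-1}-\psi_{n-2}}{d_n}\qquad(1\le n\le T). \tag{13}$$

The $\phi_n$ are bounded and orthonormal, and $\phi_n$ depends only on $z_1,\dots,z_{n-1}$.

Let $X$ be the matrix with rows $\sigma^\mu\xi^\mu$. Pass $n$ produces vectors $\mathbf a_n,\mathbf z_n\in\mathbb R^p$ and $\mathbf e_n\in\mathbb R^N$ as follows.

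1. Form the vector $\boldsymbol\phi_n=(\phi_n(z_1^\mu,\dots,z_{n-1}^\mu))_{\mu}$, and orthonormalize it against the previous $\mathbf a_l$ to get $\mathbf a_n$.
2. Project $X^{\mathsf T}\mathbf a_n$ orthogonally to the previous $\mathbf e_l$, and write the result as $\rho_n\mathbf e_n$ with $\rho_n\ge0$ and $|\mathbf e_n|=1$.
3. Compute
$$X\mathbf e_n=\rho_n\mathbf a_n+\boldsymbol\zeta_n, \tag{14}$$
and set $\mathbf z_n=\boldsymbol\zeta_n+\sum_{l\le n}g_{nl}\mathbf a_l$, with new standard normal variables $g_{nl}$.

The output is $J=\sum_nc_n\mathbf e_n$. For $T=1$ this is the Hebb rule.

Since $X^{\mathsf T}\mathbf a_l$ lies in the span of $\mathbf e_1,\dots,\mathbf e_l$, the vector $\boldsymbol\zeta_n$ is orthogonal to $\mathbf a_1,\dots,\mathbf a_n$. At every stage, the block of $X$ orthogonal to the directions already queried is conditionally a standard Gaussian matrix. Hence $\rho_n^2$ is chi-squared with $N-n+1$ degrees of freedom, and all the $z_n^\mu$ are independent standard normal variables.

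By the law of large numbers, $|\mathbf a_n-\boldsymbol\phi_n/\sqrt p|\to0$ in probability. By (14), the empirical law of the stabilities therefore converges to that of $Z+D/\sqrt\alpha$, where $Z=\sum c_nz_n$ and $D=\sum c_n\phi_n$. This law has no atom, because $D$ does not depend on $z_T$. Integrating over $z_T$ and expanding to first order, we find that $P$ converges in probability to

$$\sqrt\alpha\;\mathbb E\,\mathrm{sgn}(Z+D/\sqrt\alpha)=\mathbb E[\psi_{T-1}D]+O(\alpha^{-1/2})=\sum_nc_nd_n+O(\alpha^{-1/2}), \tag{15}$$

where the implied constants depend on the $t_n$.

Choose $t_n=\sqrt{n/(2n+2)}$ for $n\le n_0$. Then $A'(t_{n-1})=4t_n/\pi$, so these terms of (15) sum to $2t_{n_0}/\sqrt\pi$. Divide $[t_{n_0},1]$ into equal intervals. As their length tends to zero, the lower limit of the remaining terms is at least $\int_{t_{n_0}}^1\sqrt{A''}$. Since $t_{n_0}\to q_*$ as $n_0\to\infty$, equation (7) shows that the sum can be made larger than any number below $P_*$. ∎

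## 4. Replica-symmetry breaking with $k$ steps

### 4.1. The variational formula

At zero temperature, the parameters of the $k$-step ansatz are

$$0\le q_0\le\dots\le q_k=1,\qquad 0<w_1\le\dots\le w_k,\qquad \chi>0 .$$

Let $w(q)=0$ on $[0,q_0)$ and $w(q)=w_j$ on $[q_{j-1},q_j)$. Put $\lambda(q)=\chi+\int_q^1w$. Starting from

$$f_k(h)=g(h):=\sup_v\left[\mathrm{sgn}(h+v)-\frac{v^2}{2\chi}\right],$$

define

$$f_{j-1}(h)=\frac1{w_j}\ln\mathbb E\exp\left[w_jf_j\big(h+\sqrt{q_j-q_{j-1}}\,z\big)\right],\qquad F=\mathbb Ef_0(\sqrt{q_0}\,z). \tag{16}$$

We call $\Lambda=\sqrt\alpha\,\lambda$ a *$k$-step profile*. It is a positive, non-increasing, concave polygonal function with at most $k$ sloping pieces. We write $m=-\Lambda'$, $m_j=\sqrt\alpha\,w_j$ and $\Lambda_j=\Lambda(q_j)$. The $k$-step prediction for $P$ is

$$P_k(\alpha)=\inf_\Lambda\mathcal P(\Lambda),\qquad \mathcal P(\Lambda)=\sqrt\alpha\,F+\frac12\int_0^1\frac{dq}{\Lambda}. \tag{17}$$

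We take (17) as a definition, and let $i_k(\alpha)$ be the information content corresponding to $P_k$ through (1) and (2). It is non-increasing in $k$.

For $k=0$ this is the Gardner–Derrida formula. For $k=1$ it is the formula of appendix C of [1], whose variables are $x^2=4\chi/(1-q_0)$, $c=w_1(1-q_0)/\chi$ and $u^2=q_0/(1-q_0)$.

### 4.2. Results

Write $\ln_k$ and $\exp_k$ for the $k$ times iterated natural logarithm and exponential. Let $\log^*\alpha$ be the least $n$ with $\exp_n(1)\ge\alpha$.

**Theorem 3.** *Let $\alpha\to\infty$, and let $k\ge1$ be fixed or depend on $\alpha$, subject to $\ln_k\sqrt\alpha\to\infty$. Then*

$$i_k(\alpha)\sim\frac{\sqrt{8\,\ln_k\sqrt\alpha}}{\pi\ln2}. \tag{18}$$

In units of the Hebbian value, one, two and three steps thus give $2\sqrt{\ln\alpha}$, $\sqrt{8\ln\ln\alpha}$ and $\sqrt{8\ln\ln\ln\alpha}$. In particular the solution $\frac14\log_2\alpha$ of [1], which has $q_0=0$, is not the one-step minimum. As far as we recall, the law for $k=1$ already appears in the replica literature [6, 7], and we claim novelty only for $k\ge2$.

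**Theorem 4.** *There are absolute constants $c,C>0$ such that, for every integer $j\ge1$ and all $\alpha\ge\alpha_0(j)$,*

$$c\,j^{-4}\le i_{\log^*\alpha+j}(\alpha)-i_*\le C\,j^{-4}. \tag{19}$$

Consequently, for small $\eta$ and $\alpha\ge\alpha_0(\eta)$, the least $k$ with $i_k\le i_*+\eta$ is $\log^*\alpha+\Theta(\eta^{-1/4})$. An inverse fourth power is familiar from numerical work on the Sherrington–Kirkpatrick model [21]. Here it sets in only after a delay of $\log^*\alpha$ steps.

### 4.3. Estimates on the functional

The following bounds are proved in appendix B. In this subsection and the next, $o(1)$ tends to zero as $\alpha\to\infty$, uniformly in $k$ and in the profile.

**Lemma 1.** *Every profile satisfies*

$$0\le\sqrt\alpha\,F\le2\alpha^{1/4}\sqrt{\Lambda(1)}+\frac12e^{4m_k/\sqrt\alpha}\int_0^1mA'. \tag{20}$$

*If $\alpha$ is large and $P=\mathcal P(\Lambda)\le\ln\alpha$, then, for an absolute constant $C_0\ge1$,*

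$$\Lambda(q)\le C_0\max\left(P\sqrt{1-q},\ P^2/\sqrt\alpha\right)\qquad(0\le q\le1), \tag{21}$$

*and, with $t=1-\alpha^{-1/8}$,*

$$\sqrt\alpha\,F\ge\tfrac12U_t(\Lambda)-o(1). \tag{22}$$

For such profiles, (7), (9), (10) and (22) give

$$P\ge P_*+\int_0^t\frac{(\omega\Lambda-1)^2}{2\Lambda}-o(1). \tag{23}$$

In particular $P\ge1$ for large $\alpha$.

### 4.4. One logarithm per step

By (21), a good profile must fall to a height of about $\alpha^{-1/2}$ at $q=1$. The next two lemmas show that, on the way down, each step can replace $1/\Lambda$ by roughly its exponential, and can do no more.

**Lemma 2.** *If $\alpha$ is large and a $k$-step profile has $P=\mathcal P(\Lambda)\le\ln\alpha$, then*

$$\exp_{k-j}\left(4C_0^2P^3/\Lambda_j\right)\ge\sqrt\alpha\qquad(0\le j\le k). \tag{24}$$

*Proof.* Put $y_j=4C_0^2P^3/\Lambda_j$, which is non-decreasing in $j$. Let $j^*$ be the first index with $\Lambda_j\le C_0P^2/\sqrt\alpha$. It exists by (21) at $q_k=1$, and $y_{j^*}\ge\sqrt\alpha$.

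For $1\le j\le j^*$, concavity and (21) give

$$m_j(1-q_{j-1})\le\Lambda_{j-1}\le C_0P\sqrt{1-q_{j-1}} .$$

Hence $m_j\le C_0^2P^2/\Lambda_{j-1}$. On the other hand, since $F\ge0$,

$$\frac1{2m_j}\ln\frac{\Lambda_{j-1}}{\Lambda_j}=\frac12\int_{q_{j-1}}^{q_j}\frac{dq}\Lambda\le P .$$

Therefore $y_j\le y_{j-1}e^{y_{j-1}/2}\le e^{y_{j-1}}$. Iterating proves (24) for $j\le j^*$. For $j>j^*$ it follows from $y_j\ge y_{j^*}$. ∎

**Lemma 3.** *Let $\Lambda^\circ$ be a non-increasing concave polygonal function with $\Lambda^\circ(1)=0$, with $r$ sloping pieces, and with $m^\circ=-(\Lambda^\circ)'\le(\ln\alpha)^2$. Suppose that $3\le y\le\ln\alpha$ or $y=\sqrt\alpha$, and that $\exp_n(y)\ge\sqrt\alpha$. Then, with $h=y^{-1}(\ln y)^{-3}$,*

$$P_{r+n}\le\frac{1+o(1)}2\left[\int_0^1m^\circ A'+\int_0^1\frac{dq}{\Lambda^\circ+h}+\frac C{\ln y}\right]. \tag{25}$$

*Proof.* Starting from $\sqrt\alpha$, take logarithms until the value is at most $y$, and replace the last value by $y$. This gives numbers $y=y_0<\dots<y_{n'}=\sqrt\alpha$ with $n'\le n$. They satisfy $\ln y_{l+1}\le y_l$, with equality for $l\ge1$. In particular $\sum_l1/\ln y_l\le C/\ln y$.

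Put $h_l=y_l^{-1}(\ln y_l)^{-3}$. For $l<n'$ put $\theta_l=y_l\ln y_l$ and $s_l=h_l/\theta_l$, and let $s_{n'}=0$. In terms of $s=1-q$, define

$$\Lambda=\Lambda^\circ+\sum_{l<n'}\theta_l\min(s,s_l)+h_{n'} .$$

This is a profile with at most $r+n$ steps. Its slopes are $O((\ln\alpha)^2)$, so the exponential factor in (20) is $1+o(1)$. The first term of that bound is $2\sqrt{y_{n'}h_{n'}}\le2/\ln y$.

Since $1-A(1-s)\le\sqrt s$, term $l$ of the sum adds at most $\theta_l\sqrt{s_l}=1/\ln y_l$ to $\int mA'$.

For $s\ge s_0$ we have $\Lambda\ge\Lambda^\circ+h$. For $s\in[s_{l+1},s_l]$ we have $\Lambda\ge\theta_ls+h_{l+1}$, so this interval contributes to $\int1/\Lambda$ at most

$$\theta_l^{-1}\ln(1+h_l/h_{l+1})\le Cy_l/\theta_l=C/\ln y_l .$$

Summing over $l$ gives (25). ∎

### 4.5. Proof of theorem 3

Put $x=\ln_k\sqrt\alpha$ and $\kappa=\sqrt8/\pi$, so that $1-A(1-s)\sim\kappa\sqrt s$ as $s\to0$. By (2), we must show that $P_k\sim\sqrt{2\kappa}\,x^{1/4}$.

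For the upper bound, apply lemma 3 with $r=1$, $n=k-1$, $y=e^x$ and

$$\Lambda^\circ=\theta\min(1-q,1/x),\qquad \theta=\sqrt{2/\kappa}\;x^{3/4}.$$

The first integral in (25) is $(1+o(1))\kappa\theta/\sqrt x$. The second is at most $(2x+O(\ln x))/\theta$. Hence $P_k\le(1+o(1))\sqrt{2\kappa}\,x^{1/4}$.

For the lower bound it now suffices to consider profiles with $P=O(x^{1/4})$. Lemma 2 with $j=1$ gives $\Lambda_1\le CP^3e^{-x}$, whereas (17) gives $\Lambda_0\ge1/(2P)$. Thus

$$\ln(\Lambda_0/\Lambda_1)\ge x-O(\ln x).$$

The left side is at most $2Pm_1$, so $m_1\ge cx/P$.

Put $s=1-q_0$. We have $m_1s\le\Lambda_0\le m_1s+\Lambda_1$, so $\Lambda_0\sim m_1s$. Since $\Lambda_0\gg P^2/\sqrt\alpha$, inequality (21) reads $\Lambda_0\le C_0P\sqrt s$. It follows that

$$c/P^2\le\sqrt s\le CP^2/x .$$

Hence $s\to0$, while $s\ge c/\ln\alpha\gg1-t$. Therefore

$$U_t\ge m_1[A(t)-A(q_0)]=(1+o(1))\,\kappa m_1\sqrt s .$$

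We use this in (22), and keep only the interval $[0,q_1]$ in $\int1/\Lambda$. This gives

$$P+o(1)\ge\frac{1-o(1)}2\left[\kappa m_1\sqrt s+\frac1{m_1}\left(\frac1s+x\right)\right].$$

Two applications of the arithmetic–geometric mean inequality show that the bracket is at least $2\sqrt{2\kappa}\,x^{1/4}$. ∎

### 4.6. Proof of theorem 4

Let $k=\log^*\alpha+j$. By (2), it suffices to prove that $P_k-P_*$ is of order $j^{-4}$ for large $\alpha$.

For the upper bound, put $s_l=(1-q_*)(l/j)^{32}$ for $0\le l\le j$. Let $\Lambda^\circ$ interpolate $1/\omega$ linearly between the points $q=1-s_l$, and let it be constant on $[0,q_*]$. It is concave, and $\Lambda^\circ\le1/\omega$. We apply lemma 3 with $r=j$, $n=\log^*\alpha$ and $y=\exp(2j^4)$. By the case of equality in (9), $\int m^\circ A'=\int\omega^2\Lambda^\circ$.

Consider the interval $1-q\in[s_l,s_{l+1}]$, with $l\ge1$. Its length is at most $Cs_l/l$. On it, $1/\omega$ and $\Lambda^\circ$ are of order $s_l^{3/4}$, and $|(1/\omega)''|\le Cs_l^{-5/4}$ by (8). Hence $|\omega\Lambda^\circ-1|\le C/l^2$. The last term of (10), integrated over all these intervals, is therefore at most

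$$C\sum_{l=1}^{j-1}l^{-5}s_l^{1/4}\le Cj^{-8}\sum_{l=1}^{j-1}l^3\le Cj^{-4}.$$

On the remaining interval $1-q\le s_1$, we have $\omega^2\Lambda^\circ\le\omega$, and the slope $m^\circ$ is at least $cj^8$. The integral of $1/(\Lambda^\circ+h)$ over it is thus at most $Cj^{-8}\ln(1+C/h)\le Cj^{-4}$. Altogether,

$$P_k\le P_*+Cj^{-4}+o(1).$$

For the lower bound, we may consider only profiles with $P\le P_*+1$. By (21) they satisfy $\Lambda\le C$, and by (17) they satisfy $\Lambda(0.9)\ge c$. If $q_l\le0.9$, lemma 2 therefore gives $\exp_{k-l}(C)\ge\sqrt\alpha$. This forces $k-l\ge\log^*\alpha-C$, that is, $l\le j+C$.

So $\Lambda$ has at most $j+C$ linear pieces in $I=[0.8,0.9]$. On each piece, (8) gives $(\Lambda-1/\omega)''\ge c$. If the piece has length $\ell$, second differences at spacing $\ell/3$ show that the integral of $(\Lambda-1/\omega)^2$ over it is at least $c\ell^5$. The lengths sum to $0.1$, so (23) and convexity give

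$$P-P_*\ge c\int_I(\Lambda-1/\omega)^2-o(1)\ge c\,(j+C)^{-4}-o(1).\qquad∎$$

## 5. Conclusion

Far above saturation, a zero-threshold perceptron stores $3.432\ldots$ bits per synapse about random unbiased patterns. The Parisi scheme with unrestricted $k$ reproduces this limit, by (23) and theorem 4, but every fixed number of steps predicts a divergence. The cause is the jump in the error function, which makes $A'(1)$ infinite. Each further step replaces the divergence by its logarithm, up to the square root in (18). The delay would be very hard to detect numerically, since $\log^*\alpha\le4$ for all $\alpha\le10^{10^6}$. For Gaussian patterns, learning suffers no such delay: the number of passes depends only on the accuracy required.

All the results concern large loads, and in theorems 1 and 2 the limit $N\to\infty$ is taken first. We have not treated thresholds or biased patterns. Nor have we shown that $i^{\rm opt}$ increases monotonically from $2$ bits at $\alpha=2$ to $i_*$, as the examples in [1] would suggest.

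## Appendix A. Reduction to a Gaussian process

### A.1. Gaussian patterns

The first part of the argument applies to both kinds of patterns. We let $J$ range over a countable dense set of unit vectors with $\Pr(J\cdot\xi=0)=0$, which does not change the minimal error.

Half-spaces through the origin have Vapnik–Chervonenkis dimension $N$. By Haussler's theorem [4], for any probability measure and $0<r\le1$, the functions $\mathrm{sgn}(J\cdot\xi)$ can be covered by $(C/r)^{2N}$ balls of radius $r$ in $L^2$. Suppose that a centred process $X$ has sub-Gaussian increments for a metric $d$ with this covering bound and diameter at most $2$. Dudley's inequality [5] then gives

$$\mathbb E\sup X\le C\sqrt N,\qquad \mathbb E\sup_{d(J,J')\le r}(X_J-X_{J'})\le Cr\sqrt{N\ln(C/r)}. \tag{26}$$

**Lemma 4.** *Let $X,Y$ be centred Gaussian processes with canonical metrics $d_X,d_Y$. Suppose that $d_X$ has the above properties and that $d_X^2\le d_Y^2+\eta$. Then $\mathbb E\sup X\le\mathbb E\sup Y+\delta(\eta)\sqrt N$, where $\delta$ is a bounded universal function that tends to zero with $\eta$.*

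*Proof.* We may assume $\eta<1$. On a maximal $\eta^{1/4}$-separated set for $d_X$, we have $(1-\sqrt\eta)\,d_X^2\le d_Y^2$. Apply the Sudakov–Fernique inequality [5] on this set, and then (26). ∎

Up to a factor tending to one, $P^{\rm opt}$ equals $(Np)^{-1/2}\max_J\sum_\mu\sigma^\mu\,\mathrm{sgn}(J\cdot\xi^\mu)$. Condition on the patterns and restrict $J$ to an $r$-net for the empirical metric. The resulting error is controlled by (26).

On the net, replace the maximum by

$$\beta^{-1}\ln\sum_J\exp\Big(\beta\sum_\mu\sigma^\mu\,\mathrm{sgn}(J\cdot\xi^\mu)\Big).$$

This costs at most $2N\beta^{-1}\ln(C/r)$. The third derivative of this function in each $\sigma^\mu$ is at most $C\beta^2$ in absolute value. Following Lindeberg, we replace the signs one at a time by standard normal variables $g^\mu$, which changes the mean by at most $Cp\beta^2$. With $\beta=\alpha^{-1/3}$, these errors are $O(\alpha^{-1/6}\ln(C/r))$ after division by $\sqrt{Np}$. Taking $r=1/\alpha$, we obtain

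$$\mathbb EP^{\rm opt}=N^{-1/2}\,\mathbb E\sup\hat G+o(1),\qquad \hat G_J=p^{-1/2}\sum_\mu g^\mu\,\mathrm{sgn}(J\cdot\xi^\mu),$$

as $\alpha\to\infty$, uniformly in $N$.

Let $G$ be the centred Gaussian process with covariance $\mathbb E[\mathrm{sgn}(J\cdot\xi)\,\mathrm{sgn}(J'\cdot\xi)]$. The squared metrics of $\hat G$ and $G$ are four times the empirical and true probabilities of disagreement. The disagreement sets form a class of dimension $O(N)$. By the uniform law of large numbers [5], the largest difference between the squared metrics has mean at most $C/\sqrt\alpha$. Lemma 4, used in both directions, then allows us to replace $\hat G$ by $G$.

For Gaussian patterns $G=H_A$, and (5) follows.

### A.2. Binary patterns

We must show that $\mathbb E\sup G-\mathbb E\max H_A=o(\sqrt N)$. Call a vector $u$ *regular* if $\max_i|u_i|<\tau|u|$, where $\tau>0$ will tend to zero after $N\to\infty$.

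For regular unit vectors $u,u'$, the two-dimensional central limit theorem shows that

$$\Pr\left[\mathrm{sgn}(b+u\cdot\xi)\ne\mathrm{sgn}(b+u'\cdot\xi)\right]$$

differs from its value for Gaussian $\xi$ by $o_\tau(1)$, uniformly in $N,u,u'$ and $b$. For Gaussian $\xi$ the event is $|2b+(u+u')\cdot\xi|<|(u-u')\cdot\xi|$, and the two sides are independent. Its probability is therefore largest at $b=0$.

For the lower bound, compose $H_A$ with an independent uniform rotation. This preserves its law and its maximum, and sends a chosen maximizer to a uniform point of the sphere. That point is regular with probability tending to one. Since $H_A$ is odd, its supremum over regular vectors is non-negative, and so has mean $(1-o(1))\,\mathbb E\max H_A$. Lemma 4 on the regular vectors now gives the lower bound.

For the upper bound we use Servedio's critical-index lemma [22]. It provides an $L=L(\tau)$ such that every $J$ has one of the following two properties.

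1. The function $\mathrm{sgn}(J\cdot\xi)$ agrees, with probability at least $1-\tau$, with a function of at most $L$ coordinates.
2. Deleting at most $L$ coordinates of $J$ leaves a regular vector $u(J)$.

In the first case we classify $J$ by the approximating function. Within a class, $d_G^2\le8\tau$.

In the second case we scale $J$ so that $|u(J)|=1$, and write $J\cdot\xi=b+u(J)\cdot\xi$, where $b$ is a function of the deleted coordinates. We clip $b$ to $[-1/\tau,1/\tau]$ and round it to a multiple of $\tau$. By the Chebyshev and Berry–Esseen inequalities, this changes the output with probability $O(\tau)$. We classify $J$ by the deleted set and the rounded function. Conditioning on the deleted coordinates shows that, within a class,

$$d_G(J,J')^2\le d_{H_A}\big(u(J),u(J')\big)^2+o_\tau(1).$$

By lemma 4, the supremum of $G$ on any class has mean at most $\mathbb E\max H_A+o_\tau(1)\sqrt N$. There are $O_\tau(N^L)$ classes. By Gaussian concentration, taking the maximum over them adds only $O_\tau(\sqrt{\ln N})$. This completes the proof of (5).

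## Appendix B. Proof of lemma 1

### B.1. Upper bound

Applying (16) over partial intervals defines a function $f(q,h)$ with $f(1,\cdot)=g$ and $f(0,0)=F$. It satisfies

$$\partial_qf+\tfrac12\left(\partial_h^2f+w\,(\partial_hf)^2\right)=0 .$$

The function $g$ is Lipschitz, and increases from $-1$ to $1$ on $[-2\sqrt\chi,0]$. Hence $|f|\le1$, and $\partial_hf$ is bounded and non-negative.

Let $B$ be a Brownian motion, let $u$ be a bounded progressively measurable process, and put $Y_q=B_q+\int_0^qwu$. As in the control representation of [23], Itô's formula gives

$$\mathbb Eg(Y_1)=F+\mathbb E\int_0^1w\left[u\,\partial_hf-\tfrac12(\partial_hf)^2\right](q,Y_q)\,dq. \tag{27}$$

For $u=0$ this reads $F=\mathbb Eg(B_1)+\frac12\int w\,\mathbb E(\partial_hf(q,B_q))^2$, and we have $0\le\mathbb Eg(B_1)\le2\sqrt\chi$.

For $q\in[q_{j-1},q_j)$, differentiation of (16) gives

$$\partial_hf(q,h)=\mathbb E\Big[g'(B_1)\exp\sum_{l=j}^kw_l(v_l-v_{l-1})\ \Big|\ B_q=h\Big],$$

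where $v_{j-1}=f(q,h)$ and $v_l=f(q_l,B_{q_l})$ for $l\ge j$. The $w_l$ are non-decreasing and $|v_l|\le1$, so summation by parts bounds the exponent by $2w_k$. Let $\varphi_q$ be the density of two standard normal variables with correlation $q$. Since $\int g'=2$,

$$\mathbb E\big(\partial_hf(q,B_q)\big)^2\le e^{4w_k}\iint g'(h)g'(h')\varphi_q(h,h')\,dh\,dh'\le4e^{4w_k}\varphi_q(0,0)=e^{4w_k}A'(q).$$

This proves (20).

### B.2. Lower bounds

Let $\nu$ be the measure $w\,dq+\chi\delta_1$, so that $\nu([q,1])=\lambda(q)$. The bracket in (27) is at most $u^2/2$, and $g(h)\ge\mathrm{sgn}(h+\chi u_1)-\chi u_1^2/2$. Therefore

$$F\ge\mathbb E\,\mathrm{sgn}(B_1+D)-\frac12\,\mathbb E\int u^2\,d\nu,\qquad D=\int u\,d\nu. \tag{28}$$

To prove (21), fix $q$, write $\lambda=\lambda(q)$, and put $r=\min\big(1,\max(\sqrt\lambda,\sqrt{1-q})\big)$. For $0<d\le r$, take $u=d/\lambda$ on $[q,1]$ if $|B_q|\le r$, and $u=0$ otherwise.

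Given $B_1\in(-d,0)$, the variable $B_q$ is normal, with mean in $[-r,r]$ and standard deviation at most $r$. Hence

$$\mathbb E\,\mathrm{sgn}(B_1+D)=2\Pr(-d<B_1<0,\ |B_q|\le r)\ge cd .$$

Also $\Pr(|B_q|\le r)\le Cr$, since either $q\ge\frac12$ or $r\ge1/\sqrt2$. Thus $F\ge cd-Crd^2/\lambda$. Taking for $d$ a small multiple of $\min(r,\lambda/r)$, we obtain

$$F\ge c\min\left(1,\ \sqrt\lambda,\ \lambda/\sqrt{1-q}\right).$$

Since $F\le P/\sqrt\alpha\to0$, the minimum is not equal to $1$ for large $\alpha$, and (21) follows.

To prove (22), take $u_q=\psi(q\wedge t,B_{q\wedge t})$, with $\psi$ as in (12). Then $D$ is determined at time $t$, and $0\le D\le\lambda(0)/\sqrt{1-t}$. We integrate over $B_1-B_t$ and use $|\partial_h\psi(t,\cdot)|\le1/(1-t)$. Taylor's formula gives

$$\mathbb E\,\mathrm{sgn}(B_1+D)\ge\mathbb E[u_tD]-\frac{\lambda(0)^2}{(1-t)^2}.$$

By the martingale property and (12),

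$$\mathbb E[u_tD]=\mathbb E\int u^2\,d\nu=\int A'(q\wedge t)\,d\nu=\frac{U_t(\Lambda)}{\sqrt\alpha}.$$

With $1-t=\alpha^{-1/8}$, inequality (28) therefore yields

$$\sqrt\alpha\,F\ge\tfrac12U_t(\Lambda)-\Lambda(0)^2\alpha^{-1/4}.$$

By (21), $\Lambda(0)\le C_0\ln\alpha$, so the last term tends to zero. ∎
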